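\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{inner}{Inner procedure}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{A conditional gradient method with the optimal rate in every objective, and Lipschitz selections of Pareto points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
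This article concerns convex multiobjective composite problems with $m$ objectives on a compact domain. The known $\mathcal O(1/k)$ bound for the multiobjective conditional gradient method controls only the smallest of the $m$ errors. We show that the largest error can decay arbitrarily slowly. We then propose a conditional gradient method for which \emph{all} objectives converge at the rate $\mathcal O(1/k)$ to their values at a single \emph{properly} Pareto optimal point. No strong convexity, error bound or constraint qualification is assumed, and the constant is polynomial in $m$. A lower bound of order $m/k$ shows that the dependence on $k$ is optimal. A proximal version attains $\mathcal O(1/k^2)$. We also prove a geometric counterpart: a properly Pareto optimal value can be selected as a Lipschitz function of the problem, although Pareto frontiers are nonconvex and vary discontinuously.

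\section{Introduction}

A solution of a multiobjective problem is a point at which no objective can be improved at no cost to the others. Since the work of Fliege and Svaiter \cite{FS}, many scalar methods have been extended to this setting, together with their convergence rates. A scalar rate tells the user how far the current value is from an optimal one. It is natural to ask for the same information about each of several objectives.

We study this question for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} F(x):=G(x)+H(x),
\end{equation}
where $F=(f_1,\dots,f_m)$ and $f_j=g_j+h_j$. Each $h_j$ is convex with $L$-Lipschitz gradient, each $g_j$ is proper, convex and lower semicontinuous, and $\dom(G)$ is compact with diameter at most $\Omega$. Constrained and robust multiobjective problems have this form \cite{TFY19}. Assun\c c\~ao, Ferreira and Prudente \cite{AFP23}, extending their work \cite{AFP21}, introduced a generalized conditional gradient method for \eqref{eq:problem}. For a sequence with $F(x^k)\to F(x^*)$, their estimate reads
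\begin{equation}\label{eq:old}
\min_{j}\big(f_j(x^k)-f_j(x^*)\big)\le \frac{2L\Omega^2}{k}.
\end{equation}
It concerns one unspecified objective, and $x^*$ is only guaranteed to be weakly Pareto optimal.

The same limitation appears elsewhere. The convex rates in \cite{FVV,HHY} concern a weighted average of the objectives, whose weights are produced by the method and may vanish. The accelerated rate in \cite{TFY23} concerns the merit function $\sup_z\min_j(f_j(x)-f_j(z))$, and the bounds in \cite{CZTY,Sampaio} concern stationarity measures. Gon\c calves, Gon\c calves and Melo \cite{GGM} improve \eqref{eq:old} under strong convexity of the objectives or uniform convexity of the domain, and obtain rates for the iterates in strongly convex cases. Scalarization does not settle the matter. A fixed weighted sum gives no rate for the individual objectives (Remark~\ref{rem:weighted}). With a strongly convex increasing function of $F$, the usual argument turns a scalar error $\eps$ into a vector error $\sqrt\eps$, which gives $\mathcal O(k^{-1/2})$. We know of no earlier method that attains the scalar rate for the whole vector $F$ under convexity alone.

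In this paper we prove three results.
\begin{enumerate}
\item There is a conditional gradient method whose iterate $x(k)$ after $k$ subproblems satisfies
\begin{equation}\label{eq:new}
\max_j\big|f_j(x(k))-f_j(x^*)\big|=\mathcal O\Big(\frac{m^{5/2}L\Omega^2}{k}\Big),
\end{equation}
where $x^*$ is properly Pareto optimal and does not depend on $k$ (Theorem~\ref{th:main}). The limit can be made to dominate a given point that is not weakly Pareto optimal, with a constant depending on that point (Corollary~\ref{cor:dominate}). Proximal subproblems give $k^{-2}$ in place of $k^{-1}$ (Corollary~\ref{cor:acc}).
\item Every method of conditional gradient type has worst-case error at least of order $mL\Omega^2/k$ (Theorem~\ref{th:lower}). Hence \eqref{eq:new} is optimal in $k$, and a factor $m$, absent from \eqref{eq:old}, is unavoidable. A variant of our method matches this bound in both $m$ and $k$ up to a factor $\ln^2k$.
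\item There is a map from problems to properly Pareto optimal values that is Lipschitz with respect to the Hausdorff distance, and it can be made to pass through any prescribed properly Pareto optimal value (Theorem~\ref{th:lip}).
\end{enumerate}

The difficulty behind \eqref{eq:new} is the following. An $\eps$-minimizer of a positively weighted sum has a value within $\mathcal O(\eps)$ of some Pareto value, but this Pareto value changes with $\eps$. To move by only $\mathcal O(\eps)$ while the accuracy is refined, one must let the weights drift. The available bound on the drift is the same at every scale, so it does not keep the weights positive. Our method responds to an excessive drift by taking half a step and freezing one direction of the objective space. This confines all later weights to a slab, and it can happen at most $m-1$ times.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:problem} states the assumptions, introduces a gap function, and shows that the minimum in \eqref{eq:old} cannot be replaced by a maximum. The method is presented and analyzed in Section~\ref{sec:method}. Sections~\ref{sec:lower} and~\ref{sec:lip} contain the lower bound and the selection theorem, and Section~\ref{sec:concl} concludes.

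\section{Preliminaries}\label{sec:prelim}

Let $m\ge2$, $\J:=\{1,\dots,m\}$, $e:=(1,\dots,1)^T$ and $\Delta:=\{w\in\R^m_+\mid\ip{e}{w}=1\}$. The relations $\preceq$ and $\prec$ are understood componentwise. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $B_\rho$ for the closed ball of radius $\rho$ about the origin of $\R^m$. The indicator and support functions of a set $K$ are $\iota_K$ and $\sigma_K$. The conjugate of a function $\psi$ is $\psi^*$, and $d_H$ is the Hausdorff distance. In the results below, constants hidden by $\mathcal O(\cdot)$ are absolute.

A point $x^*\in\dom(F)$ is \emph{Pareto optimal} if no $x$ satisfies $F(x)\preceq F(x^*)$ and $F(x)\ne F(x^*)$. It is \emph{weakly Pareto optimal} if no $x$ satisfies $F(x)\prec F(x^*)$. It is \emph{properly Pareto optimal} if it minimizes $\ip{w}{F(\cdot)}$ for some $w\succ0$. Such a point is Pareto optimal, and for convex problems this definition agrees with that of Geoffrion \cite{Geoffrion}.

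We use two classical results.

\begin{lemma}[\cite{Sion}]\label{le:sion}
Let $X$ and $W$ be nonempty compact convex sets. A real function on $X\times W$ that is convex and lower semicontinuous in the first variable, and concave and continuous in the second, has a saddle point.
\end{lemma}

\begin{lemma}[{\cite[Theorem 16.4]{Roc70}}]\label{le:fenchel}
Let $\psi_1,\psi_2$ be proper convex functions on $\R^m$ with $0\in\operatorname{int}(\dom\psi_1-\dom\psi_2)$. Then $(\psi_1+\psi_2)^*(q)=\min_p\{\psi_1^*(p)+\psi_2^*(q-p)\}$ for all $q$, and the minimum is attained.
\end{lemma}

\section{The multiobjective composite optimization problem}\label{sec:problem}

The following conditions are in force throughout.
\begin{itemize}
\item[{\bf(A1)}] Each $g_j$ is proper, convex and lower semicontinuous.
\item[{\bf(A2)}] The set $\C:=\dom(G)$ is nonempty and compact, with diameter at most $\Omega$, where $\Omega>0$.
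\item[{\bf(A3)}] Each $h_j$ is convex and differentiable, and $\nabla h_j$ is Lipschitz with constant $L>0$.
\end{itemize}
Under these conditions the \emph{upper image} $U:=F(\C)+\R^m_+$ is closed, convex and bounded below. The partial linearization of $F$ at $x\in\C$ is
\[
\ell(u;x):=G(u)+H(x)+JH(x)(u-x),
\]
where $JH$ is the Jacobian of $H$. It is convex in $u$, and
\begin{equation}\label{eq:model}
\ell(u;x)\preceq F(u)\preceq\ell(u;x)+\tfrac L2\|u-x\|^2e,\qquad\forall u\in\C .
\end{equation}

\subsection{The gap function}

Our gap function is defined on pairs of an objective vector and a weight. For $y\in U$ and $w\in\Delta$, let
\[
\varphi(w):=\min_{x\in\C}\ip{w}{F(x)},\qquad \Gamma(y,w):=\ip{w}{y}-\varphi(w).
\]

\begin{lemma}\label{le:gap}
Let $y,y'\in U$ and $w,w'\in\Delta$. Then
\begin{itemize}
\item[(i)] $\Gamma(y,w)\ge0$, and $\Gamma(\cdot,w)$ is affine;
\item[(ii)] $\ip{w-w'}{y-y'}=\Gamma(y,w)+\Gamma(y',w')-\Gamma(y,w')-\Gamma(y',w)$;
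\item[(iii)] if $F(x)\preceq y$ and $w\succeq\eta e$ with $\eta>0$, then $\|y-F(x)\|_\infty\le\Gamma(y,w)/\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Items (i) and (ii) follow from the definition. For (iii), note that $\eta\|y-F(x)\|_\infty\le\ip{w}{y-F(x)}\le\Gamma(y,w)$.
\end{proof}

\subsection{The largest error can decay arbitrarily slowly}

The method of \cite{AFP23} computes a solution $p(x^k)$ and the optimal value $\theta(x^k)$ of
\begin{equation}\label{eq:oldsub}
\min_{u\in\C}\max_{j\in\J}\big(\ell_j(u;x^k)-f_j(x^k)\big),
\end{equation}
and sets $x^{k+1}=x^k+\alpha_k(p(x^k)-x^k)$ with $\alpha_k\in(0,1]$. Its Armijo step size with parameter $\zeta\in(0,1)$ satisfies
\begin{equation}\label{eq:armijo}
F(x^{k+1})\preceq F(x^k)-\zeta\alpha_k|\theta(x^k)|e .
\end{equation}
By \eqref{eq:model}, its adaptive step size $\alpha_k=\min\{1,|\theta(x^k)|/(L\|p(x^k)-x^k\|^2)\}$ satisfies \eqref{eq:armijo} with $\zeta=1/2$.

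\begin{proposition}\label{pr:slow}
Let $\zeta\in(0,1)$, and let $1=a_0>a_1>\cdots$ tend to zero. There is a problem with $m=2$, $\C=[0,1]$, $L=1$ and a unique weakly Pareto optimal point $x^*$ such that, from $x^0=1$, all step sizes satisfying \eqref{eq:armijo} give $f_2(x^k)-f_2(x^*)\ge a_k$ for every $k$.
\end{proposition}
\begin{proof}
The function $\beta(x):=\frac\zeta2\inf_k\{a_k-a_{k+1}+|x-a_k|\}$ is $(\zeta/2)$-Lipschitz, vanishes at $0$, and is positive on $(0,1]$. On $(0,1]$ define
\[
h(x):=\frac{\beta(1)^2}{2}\exp\Big(-\int_x^1\frac{dt}{\beta(t)}\Big),\qquad\text{so that}\quad h'=h/\beta .
\]
Almost everywhere $(h/\beta^2)'=h(1-2\beta')/\beta^3\ge0$, and hence $h\le\beta^2/2$. It follows that $0<h'\le\beta/2\le1$, and that $h''=h(1-\beta')/\beta^2\in[0,1]$ almost everywhere. Extended by zero to the left of $0$ and affinely to the right of $1$, the function $h$ is convex with a $1$-Lipschitz derivative.

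Take $F(x)=(h(x),x)$ on $[0,1]$. The only weakly Pareto optimal point is $x^*=0$. For $x>0$ we have $p(x)=0$ and $|\theta(x)|=xh'(x)$. If $x^k>0$, then \eqref{eq:armijo} gives $0\le h(x^k)-\zeta(x^k-x^{k+1})h'(x^k)$, that is, $x^{k+1}\ge x^k-\beta(x^k)/\zeta$. The right-hand side is increasing in $x^k$, and $\beta(a_k)/\zeta\le a_k-a_{k+1}$. By induction, $x^k\ge a_k$.
\end{proof}

\begin{remark}\label{rem:weighted}
The same proof applies to the scalar conditional gradient method for the average of the objectives $h(x)+x$ and $h(x)-x$. Thus fixed positive weights do not help. The diminishing step size $2/(k+2)$ can miss the Pareto frontier altogether. For $F(x)=\frac12(\max\{x,0\}^2,(x+\frac12)^2)$ on $[-1,1]$ and $x^0=1$, the method of \cite{AFP23} stops at $x^1=-1$, which is dominated by $-1/2$.
\end{remark}

\section{The conditional gradient method with freezing}\label{sec:method}

We first describe the subproblems. Given a nonempty compact convex set $W\subset\Delta$ and a continuous convex function $Q:W\to\R$, let
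\[
\Psi(z):=\max_{w\in W}\{\ip wz-Q(w)\},\qquad z\in\R^m .
\]
This function is convex and nondecreasing, and $\Psi(z+te)=\Psi(z)+t$. By a \emph{subproblem at $x\in\C$} we mean the computation of a saddle point of
\begin{equation}\label{eq:sub}
\min_{u\in\C}\max_{w\in W}\ \ip{w}{\ell(u;x)}-Q(w),
\end{equation}
which exists by Lemma~\ref{le:sion}. The choice $W=\Delta$, $Q(w)=\ip{w}{F(x)}$ gives \eqref{eq:oldsub}.

\begin{inner}
Given $W$, $Q$, $z^0\in\C$ and $N\ge1$, for $i=0,\dots,N-1$ compute a saddle point $(u^i,\omega^i)$ of \eqref{eq:sub} at $z^i$ and set $z^{i+1}:=z^i+\frac2{i+2}(u^i-z^i)$. Return $(z^N,w)$, where $w=\omega^i$ for an index $i$ that maximizes the saddle value $\Psi(\ell(u^i;z^i))$.
\end{inner}

The next lemma is the known estimate for fully composite problems \cite{DN,VDJF}, stated with a dual certificate.

\begin{lemma}\label{le:inner}
The output satisfies $\Psi(F(z^N))-\varphi(w)+Q(w)\le 2L\Omega^2/(N+1)$.
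\end{lemma}
\begin{proof}
Let $\vartheta$ be the largest saddle value. The first inequality in \eqref{eq:model} gives $\vartheta\le\varphi(w)-Q(w)$. The second one and the convexity of $\ell(\cdot\,;z^i)$ give
\[
F(z^{i+1})\preceq\tfrac{i}{i+2}F(z^i)+\tfrac2{i+2}\ell(u^i;z^i)+\tfrac{2L\Omega^2}{(i+2)^2}e .
\]
Applying $\Psi$, we see that $a_i:=\Psi(F(z^i))-\vartheta$ satisfies $(i+1)(i+2)a_{i+1}\le i(i+1)a_i+2L\Omega^2$. Summing over $i$ yields $a_N\le2L\Omega^2/(N+1)$.
\end{proof}

The method keeps a point $x^s$, a vector $y^s\succeq F(x^s)$, a weight $w^s$, and a subspace $E_s$ of $e^\perp$. Apart from multiples of $e$, the vector $y^s$ may move only along $E_s$.

\bigskip\hrule
\begin{algorithm}\label{alg}{\bf CondG method with freezing}
\begin{description}
\item[Step 0.] Take $\eta>0$, $\bar w\in\Delta$ with $\bar w\succeq2\eta e$, $\eps_0\in(0,L\Omega^2]$, and $x^0\in\C$ with $\Gamma(F(x^0),\bar w)\le\eps_0$. Set
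\[
\tau:=\frac{\eta}{144m},\quad\kappa:=48\sqrt m\,\tau,\quad y^0:=F(x^0),\quad w^0:=\bar w,\quad E_0:=e^\perp,\quad s\gets0 .
\]
\item[Step 1.] Let $\eps_s:=(3/4)^s\eps_0$ and $\lambda_s:=\eps_s/\tau^2$. Let $P_s$ be the orthogonal projection onto $E_s$, and put
\[
Q_s(w):=\ip{w}{y^s}+\frac{\lambda_s}2\|P_s(w-\bar w)\|^2 .
\]
Run the inner procedure from $x^s$ with $W=\Delta$, $Q=Q_s$ and $N=N_s:=\lceil8L\Omega^2/\eps_s\rceil$. Call its output $(\hat x^s,w^{s+1})$, and set $q^s:=P_s(w^{s+1}-\bar w)$.
\item[Step 2.] Compute a maximizer $\hat w^s$ of $\ip{w}{F(\hat x^s)}-Q_s(w)$ over $\Delta$, and set
\[
v^s:=P_s(\hat w^s-\bar w),\quad t_s:=\max_{j\in\J}\big(f_j(\hat x^s)-y^s_j-\lambda_sv^s_j\big),\quad \hat y^s:=y^s+\lambda_sv^s+t_se .
\]
\item[Step 3.] If $\|q^s\|\le\kappa$, set $\alpha_s:=1$ and $E_{s+1}:=E_s$. Otherwise call $s$ a \emph{freezing stage}, and set $\alpha_s:=1/2$ and $E_{s+1}:=E_s\cap(q^s)^\perp$.
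\item[Step 4.] Set $x^{s+1}:=x^s+\alpha_s(\hat x^s-x^s)$, $y^{s+1}:=y^s+\alpha_s(\hat y^s-y^s)$, $s\gets s+1$, and go to Step 1.
\end{description}
\end{algorithm}
\hrule\bigskip

\begin{remark}\label{rem:default}
For any $\bar w\succ0$ in $\Delta$, one inner iteration with $W=\{\bar w\}$ and $Q=0$ provides $x^0$ with $\eps_0=L\Omega^2$. The \emph{default initialization} is this one with $\bar w=e/m$ and $\eta=1/(2m)$.
\end{remark}

\begin{remark}
By duality, the subproblems in Step 1 can be written as
\[
\min_{u\in\C,\ v\in E_s}\ \max_{j\in\J}\big(\ell_j(u;x)-y^s_j-\lambda_sv_j\big)+\lambda_s\ip{\bar w}{v}+\frac{\lambda_s}2\|v\|^2 .
\]
They have the form \eqref{eq:oldsub} with at most $m-1$ additional variables, and contain no quadratic term in $u$. Step 2 is a convex quadratic program in $m$ variables. Without freezing, the outer loop is an inexact proximal point method in the objective space \cite{Roc76}, with an error criterion of the type used in \cite{SS}. The new ingredient is Step 3.
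\end{remark}

\subsection{Convergence analysis}

Let $r^s:=P_s(w^s-\bar w)$. Then $r^0=0$. Moreover, $r^{s+1}=P_{s+1}q^s$, which equals $0$ if $s$ is a freezing stage and $q^s$ otherwise. In particular,
\begin{equation}\label{eq:r}
\|r^s\|\le\kappa\qquad\text{and}\qquad\|r^{s+1}\|\le\|q^s\|,\qquad\forall s\ge0 .
\end{equation}
We begin by showing that the gap decreases geometrically, even when only half a step is taken.

\begin{lemma}\label{le:stage}
For every $s\ge0$ we have $F(x^s)\preceq y^s$, $\Gamma(y^s,w^s)\le\eps_s$, and
\begin{align}
\Gamma(\hat y^s,w^{s+1})+\tfrac{\lambda_s}2\|q^s-v^s\|^2&\le\tfrac14\eps_s,\label{eq:a}\\
\Gamma(y^s,w^{s+1})+\tfrac{\lambda_s}2\big(\|q^s\|^2-\|r^s\|^2\big)&\le\tfrac54\eps_s .\label{eq:b}
\end{align}
\end{lemma}
\begin{proof}
The first two assertions hold for $s=0$. Assume that they hold for $s$. By the definition of $t_s$ we have $F(\hat x^s)\preceq\hat y^s$. Hence $\hat y^s\in U$ and, by convexity, $F(x^{s+1})\preceq y^{s+1}$.

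Let $\Psi_s$ be the function associated with $\Delta$ and $Q_s$. The function maximized in Step 2 has gradient $F(\hat x^s)-y^s-\lambda_sv^s$ at $\hat w^s$. Optimality over $\Delta$ therefore gives $\ip{\hat w^s}{F(\hat x^s)-y^s-\lambda_sv^s}=t_s$, so that
\[
\Psi_s(F(\hat x^s))=t_s+\lambda_s\ip{\hat w^s}{v^s}-\tfrac{\lambda_s}2\|v^s\|^2 .
\]
Since $v^s\in E_s$, we have $\ip{\hat w^s}{v^s}=\ip{w^{s+1}}{v^s}+\ip{v^s-q^s}{v^s}$. Consequently,
\[
\Psi_s(F(\hat x^s))-\varphi(w^{s+1})+Q_s(w^{s+1})=\Gamma(\hat y^s,w^{s+1})+\tfrac{\lambda_s}2\|q^s-v^s\|^2 ,
\]
and \eqref{eq:a} follows from Lemma~\ref{le:inner} and the choice of $N_s$.

Next, $w^{s+1}-w^s$ is orthogonal to $e$, and thus
\begin{align*}
\ip{w^{s+1}-w^s}{\hat y^s-y^s}&=\lambda_s\ip{q^s-r^s}{v^s}\\
&=\tfrac{\lambda_s}2\big(\|q^s\|^2-\|r^s\|^2-\|q^s-v^s\|^2+\|r^s-v^s\|^2\big).
\end{align*}
By Lemma~\ref{le:gap}, the left-hand side is at most $\Gamma(\hat y^s,w^{s+1})+\eps_s-\Gamma(y^s,w^{s+1})$. Dropping $\|r^s-v^s\|^2$ and using \eqref{eq:a}, we obtain \eqref{eq:b}.

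If $\alpha_s=1$, then $\Gamma(y^{s+1},w^{s+1})\le\eps_s/4$ by \eqref{eq:a}. At a freezing stage we have $\|q^s\|>\kappa\ge\|r^s\|$, so \eqref{eq:b} gives $\Gamma(y^s,w^{s+1})\le\frac54\eps_s$. Since $\Gamma(\cdot,w^{s+1})$ is affine, $\Gamma(y^{s+1},w^{s+1})\le\frac12(\frac54+\frac14)\eps_s=\eps_{s+1}$. This completes the induction.
\end{proof}

Because $\eps_s/\lambda_s=\tau^2$, inequalities \eqref{eq:r}--\eqref{eq:b} imply
\begin{equation}\label{eq:drift}
\|q^s-v^s\|\le\frac\tau{\sqrt2},\quad\|q^s\|^2\le\|r^s\|^2+\frac52\tau^2,\quad\|q^s\|\le\kappa+2\tau,\quad\|v^s\|\le\kappa+3\tau .
\end{equation}
These bounds allow a drift of the same size at each of infinitely many stages. The next lemma, which is the core of the analysis, shows that the total drift is nevertheless bounded.

\begin{lemma}\label{le:weights}
For every $l\ge0$ we have $\|w^l-\bar w\|\le\eta$. In particular, $w^l\succeq\eta e$.
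\end{lemma}
\begin{proof}
Put $p:=w^l-\bar w\in e^\perp$. Let $s<l$ be a freezing stage and $d^s:=q^s/\|q^s\|$. We claim that
\begin{equation}\label{eq:slab}
|\ip{p}{d^s}|\le\frac32\kappa+\frac{\|p\|}{2\sqrt m}.
\end{equation}

We first bound the movement after stage $s$. Since $r^{s+1}=0$, relations \eqref{eq:r} and \eqref{eq:drift} give $\|q^{s+i}\|^2\le\frac52i\tau^2$, and hence $\|v^{s+i}\|\le(\sqrt{5i/2}+1/\sqrt2)\tau$, for all $i\ge1$. Define
\[
b:=\sum_{i=1}^{l-s-1}(3/4)^i\alpha_{s+i}v^{s+i}\in E_{s+1}.
\]
We have $\sum_{i\ge1}(3/4)^i=3$ and $\sum_{i\ge1}i(3/4)^i=12$, so $\sum_{i\ge1}\sqrt i\,(3/4)^i\le6$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:24}
2\|b\|+\|q^s-v^s\|\le\big(12\sqrt{5/2}+7/\sqrt2\big)\tau\le24\tau .
\end{equation}

Since $y^{s+1}$ is the midpoint of $y^s$ and $\hat y^s$, we have, up to multiples of $e$,
\[
y^l-y^s=\lambda_s\big(b+\tfrac12v^s\big),\qquad y^l-\hat y^s=\lambda_s\big(b-\tfrac12v^s\big).
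\]
For both $z=y^s$ and $z=\hat y^s$, the proof of Lemma~\ref{le:stage} showed that $\Gamma(z,w^{s+1})\le\frac54\eps_s$. Lemma~\ref{le:gap} then yields
\[
\ip{w^l-w^{s+1}}{y^l-z}\le\Gamma(y^l,w^l)+\Gamma(z,w^{s+1})\le\tfrac34\eps_s+\tfrac54\eps_s=2\eps_s .
\]
With $a:=P_s(w^l-w^{s+1})=P_sp-q^s$, these two inequalities read $\ip{a}{b\pm\frac12v^s}\le2\tau^2$. Hence $|\ip{a}{v^s}|\le4\tau^2+2\|a\|\|b\|$, and by \eqref{eq:24},
\[
|\ip{a}{q^s}|\le4\tau^2+24\tau\|a\|\le4\tau^2+24\tau\big(\|p\|+\|q^s\|\big).
\]
Now $\ip{p}{d^s}=\|q^s\|+\ip{a}{d^s}$ and $\kappa<\|q^s\|\le\kappa+2\tau$. Thus
\[
|\ip{p}{d^s}|\le\kappa+26\tau+\frac{4\tau^2}\kappa+\frac{24\tau}\kappa\|p\| .
\]
As $\kappa=48\sqrt m\,\tau\ge54\tau$, this proves \eqref{eq:slab}.

The space $e^\perp$ is the orthogonal sum of $E_l$ and of the lines spanned by the vectors $d^s$, where $s<l$ ranges over the freezing stages. There are at most $m-1$ such lines. Since $\|P_lp\|=\|r^l\|\le\kappa$, the vector $p$ is a sum of at most $m$ orthogonal components, each bounded in norm by the right-hand side of \eqref{eq:slab}. It follows that $\|p\|\le\frac32\sqrt m\,\kappa+\frac12\|p\|$, that is, $\|p\|\le3\sqrt m\,\kappa=\eta$.
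\end{proof}

We can now prove the main result. Once Step 0 has been completed, let $x(k)$ denote the last iterate $x^s$ available after a total of $k$ subproblems. Put $c_0:=6\cdot10^4$; we have not tried to optimize this constant.

\begin{theorem}\label{th:main}
Let $(x^s)$ be generated by Algorithm~\ref{alg}, and let $x^*$ be any of its limit points. Then $x^*$ is properly Pareto optimal: it minimizes $\ip{w^*}{F(\cdot)}$ for some $w^*\in\Delta$ with $\|w^*-\bar w\|\le\eta$. Moreover,
\begin{itemize}
\item[(i)] $\|F(x^s)-F(x^*)\|_\infty\le c_0m^{3/2}\eps_s/\eta$ for every $s\ge0$;
\item[(ii)] if Step 0 uses at most $3L\Omega^2/\eps_0$ subproblems, then
\[
\|F(x(k))-F(x^*)\|_\infty\le39c_0\,\frac{m^{3/2}}{\eta}\,\frac{L\Omega^2}{k}.
\]
\end{itemize}
In particular, the default initialization gives \eqref{eq:new} for all $k\ge1$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:stage} and the nonnegativity of $\Gamma$ give $\ip{w^s}{\hat y^s-y^s}\ge-\eps_s$ and $\ip{w^{s+1}}{\hat y^s-y^s}\le\eps_s$. Since both weights lie in $\Delta$, we obtain $|t_s|\le\eps_s+\lambda_s\|v^s\|$, and so
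\begin{equation}\label{eq:move}
\|y^{s+1}-y^s\|_\infty\le\eps_s+2\lambda_s\|v^s\| .
\end{equation}
By \eqref{eq:drift}, $\|v^s\|\le51\sqrt m\,\tau$, so the right-hand side is at most $14689\,m^{3/2}\eps_s/\eta$. Hence $(y^s)$ converges to some $y^*$, and $\|y^s-y^*\|_\infty\le4\cdot14689\,m^{3/2}\eps_s/\eta$. Lemmas~\ref{le:gap}(iii), \ref{le:stage} and~\ref{le:weights} give $\|F(x^s)-y^s\|_\infty\le\eps_s/\eta$. This proves (i) with $y^*$ in place of $F(x^*)$.

Let $w^*$ be a limit point of $(w^s)$. By Lemma~\ref{le:weights}, $\|w^*-\bar w\|\le\eta$ and $w^*\succ0$. For every $x\in\C$ we have $\ip{w^s}{y^s}\le\ip{w^s}{F(x)}+\eps_s$, and therefore $\ip{w^*}{y^*}\le\ip{w^*}{F(x)}$. Lower semicontinuity gives $F(x^*)\preceq y^*$. Taking $x=x^*$ and using $w^*\succ0$, we conclude that $F(x^*)=y^*$ and that $x^*$ minimizes $\ip{w^*}{F(\cdot)}$.

Finally, $N_i\le9L\Omega^2/\eps_i$ for all $i$. If $x(k)=x^s$, then
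\[
k\le\frac{3L\Omega^2}{\eps_0}+\sum_{i=0}^sN_i\le\frac{39L\Omega^2}{\eps_s},
\]
so (ii) follows from (i).
\end{proof}

\begin{remark}\label{rem:log}
The factor $m^{3/2}$ can be exchanged for a logarithmic factor by using summable tolerances, as in the classical arguments of Br\o ndsted--Rockafellar type \cite{BR}. Never freeze, and use $\tau_s:=\eta/(\sqrt5(s+1))$ in place of $\tau$ at stage $s$. Lemma~\ref{le:stage} holds with the same proof. It gives $\|w^s-\bar w\|^2\le\frac52\sum_i\tau_i^2\le\eta^2$ and $\|v^s\|\le2\eta$. The right-hand side of \eqref{eq:move} is then at most $21(s+1)^2\eps_s/\eta$. Since $x(k)=x^s$ implies $s=\mathcal O(\ln(k+1))$, the default initialization yields the error $\mathcal O(mL\Omega^2\ln^2(k+1)/k)$.
\end{remark}

\subsection{Improving a given point, and acceleration}

Descent methods need no weights in advance, and they improve on the starting point. Both features can be recovered by letting the starting point determine $\bar w$.

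\begin{corollary}\label{cor:dominate}
Let $\bar x\in\C$, and let $\gamma$ and $R$ be given numbers with
\[
0<\gamma\le\max_{z\in\C}\min_{j\in\J}\big(f_j(\bar x)-f_j(z)\big),\qquad R\ge\max_{z\in\C}\frac1m\ip{e}{F(\bar x)-F(z)} .
\]
Then Step 0 can be carried out so that $F(x^s)\preceq F(\bar x)$ for all $s$, $F(x^*)\preceq F(\bar x)-\frac\gamma8e$, and
\[
\|F(x(k))-F(x^*)\|_\infty=\mathcal O\Big(\frac R\gamma\,\frac{m^{5/2}L\Omega^2}{k}\Big).
\]
\end{corollary}
\begin{proof}
Let $\beta:=\gamma/(2R)\le1/2$, $\eta:=\beta/(2m)$ and $\eps_0:=\min\{L\Omega^2,\gamma\eta/(8c_0m^{3/2})\}$. Run the inner procedure with $W=(1-\beta)\Delta+\beta e/m$, $Q(w)=\ip{w}{F(\bar x)}$ and $N=\lceil2L\Omega^2/\eps_0\rceil$, and call its output $(x^0,\bar w)$. Then $\bar w\succeq2\eta e$, and Lemma~\ref{le:inner} gives
\[
\ip{\bar w}{F(x^0)}-Q(\bar w)\le\Psi(F(x^0))\le\varphi(\bar w)-Q(\bar w)+\eps_0\le-\gamma+\eps_0 .
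\]
In particular, $\Gamma(F(x^0),\bar w)\le\eps_0$. Also, $\Psi(F(x^0))\ge(1-\beta)\max_j(f_j(x^0)-f_j(\bar x))-\beta R$. Since $\beta R=\gamma/2$ and $\eps_0\le\gamma/4$, we get $F(x^0)\preceq F(\bar x)-\frac\gamma4e$. By Theorem~\ref{th:main}(i), $\|F(x^s)-F(x^*)\|_\infty\le\gamma/8$ for all $s\ge0$. This gives the first two assertions, and Theorem~\ref{th:main}(ii) gives the third.
\end{proof}

The outer analysis uses the inner procedure only through the bound $\eps_s/4$ on the duality gap in Lemma~\ref{le:inner}. A faster inner solver therefore accelerates every objective.

\begin{corollary}\label{cor:acc}
Suppose that a proximal term in $u$ may be added to \eqref{eq:sub}. Then Algorithm~\ref{alg}, with the default initialization and an accelerated inner procedure, has a properly Pareto optimal limit point $x^*$ with $\|F(x(k))-F(x^*)\|_\infty=\mathcal O(m^{5/2}L\Omega^2/k^2)$.
\end{corollary}
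\begin{proof}
We use the standard accelerated scheme in the form given in \cite{Tseng}. Start from $u^0=z^0$. Put $\xi^i:=z^i+\frac2{i+2}(u^i-z^i)$, let $(u^{i+1},\omega^i)$ be a saddle point of $\ip{w}{\ell(u;\xi^i)}-Q(w)+\frac L{i+1}\|u-u^i\|^2$, and set $z^{i+1}:=z^i+\frac2{i+2}(u^{i+1}-z^i)$. By \eqref{eq:model},
\[
F(z^{i+1})\preceq\tfrac i{i+2}F(z^i)+\tfrac2{i+2}\Big(\ell(u^{i+1};\xi^i)+\tfrac L{i+1}\|u^{i+1}-u^i\|^2e\Big).
\]
We apply $\Psi$ and use the strong convexity in $u$ of the saddle function. For every $u\in\C$, this gives
\[
\Psi(F(z^{i+1}))\le\tfrac i{i+2}\Psi(F(z^i))+\tfrac2{i+2}\Big(\ip{\omega^i}{F(u)}-Q(\omega^i)+\tfrac L{i+1}\big(\|u-u^i\|^2-\|u-u^{i+1}\|^2\big)\Big).
\]
Multiply by $(i+1)(i+2)$, sum over $i<N$, and let $w$ be the average of the $\omega^i$ with weights proportional to $i+1$. By the convexity of $Q$, we obtain $\Psi(F(z^N))-\varphi(w)+Q(w)\le2L\Omega^2/N^2$. Hence $N_s=\lceil(8L\Omega^2/\eps_s)^{1/2}\rceil$ suffices in Step 1. Then $x(k)=x^s$ implies $\eps_s=\mathcal O(L\Omega^2/k^2)$, and Theorem~\ref{th:main}(i) applies.
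\end{proof}

\section{A lower bound}\label{sec:lower}

In this section every $g_j$ is the indicator function of $\C$. A deterministic method is \emph{of conditional gradient type} if it satisfies the following conditions.
\begin{itemize}
\item It is given $H$, $L$, $\Omega$ and a starting point in $\C$.
\item It learns about $\C$ only through saddle points of \eqref{eq:sub}, with $W$ and $Q$ of its choice.
\item Its linearization points and its output lie in the convex hull of the starting point and the points $u$ returned so far.
\end{itemize}
Algorithm~\ref{alg} and the methods of \cite{AFP21,AFP23} are of this type. The proof below builds on the scalar simplex example of \cite{Jaggi,Lan}. As there, the dimension grows with $k$.

\begin{theorem}\label{th:lower}
Let $m\ge2$ and $k\ge1$. For every method of conditional gradient type, there are a problem satisfying (A1)--(A3) and a choice of saddle points such that the output $x$ after $k$ subproblems satisfies
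\[
\|F(x)-F(x^*)\|_\infty\ge\frac{mL\Omega^2}{1536(k+1)}
\]
for every weakly Pareto optimal point $x^*$.
\end{theorem}
\begin{proof}
Put $N:=k+1$, $M:=m/(128N)$, $\mu:=2M\sqrt m$ and $A:=\{b\in[-M,M]^m\mid\ip eb=0\}$. Let $S$ be the convex hull of the unit vectors $e^1,\dots,e^N$ of $\R^N$. We write points of $\R^m\times\R^N$ as $x=(b/\mu,z)$, and define $H(x):=b+\frac12\|z\|^2e$. For $j\in\J$, let
\[
\C_j:=\conv\Big(\{(b/\mu,z)\mid b\in A,\ z\in S\}\cup\{(b/\mu,0)\mid b\in A,\ b_j=-M\}\Big).
\]
For each of these sets we can take $L=1$ and $\Omega^2=3$. The starting point is $(0,e^1)$.

Suppose that the $i$th subproblem is posed at a point $x$ with $z\in\conv\{e^1,\dots,e^i\}$. For $u=(b'/\mu,z')\in\C_j$ we have
\[
\ell(u;x)=b'+\big(\ip z{z'}-\tfrac12\|z\|^2\big)e,\qquad b'\in A,\qquad\ip z{z'}\ge0=\ip z{e^{i+1}} .
\]
Hence, if $(b',w)$ is a saddle point of $\ip w{b'}-Q(w)$ on $A\times W$, then $((b'/\mu,e^{i+1}),w)$ is a saddle point of \eqref{eq:sub} for every $j$. With these answers, induction on $i$ shows that the output does not depend on $j$. Its $b$-component lies in $A$ and therefore has a nonnegative coordinate. Let $j$ be the index of that coordinate, and take $\C:=\C_j$.

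We claim that every weakly Pareto optimal point has $b_j\le-M/2$. Consider $x=(b/\mu,z)\in\C_j$ with $b_j>-M/2$. By the definition of $\C_j$, we have $b_j\le(2\|z\|_1-1)M$. Thus $\|z\|_1>1/4$, and $\frac12\|z\|^2>1/(32N)=4M/m$. Define
\[
\nu:=\frac{M+b_j}{(m-1)M+b_j}\in\Big(0,\frac2m\Big],\qquad b'_j:=-M,\qquad b'_i:=b_i+\nu(M-b_i)\quad(i\ne j).
\]
Since $\sum_{i\ne j}(M-b_i)=(m-1)M+b_j$, we have $b'\in A$, and so $(b'/\mu,0)\in\C_j$. Its value is $b'\preceq b+(4M/m)e\prec F(x)$, which proves the claim.

The $j$th coordinates of the $b$-components of the output and of $x^*$ thus differ by at least $M/2$. As $b=F(x)-\frac1m\ip e{F(x)}e$ on $\C$, their values differ by at least $M/4=m/(512N)$ in the maximum norm.
\end{proof}

\section{Lipschitz selections of Pareto points}\label{sec:lip}

Theorem~\ref{th:main} locates a Pareto value to accuracy $\mathcal O(\eps)$ from information of accuracy $\eps$, but the value depends on the run. We now show that the value can also be fixed in advance, as a Lipschitz function of the problem.

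For maps with convex values, Lipschitz selections are obtained from the Steiner point \cite[Chapter 9]{AF}. This does not apply directly, because an average of Pareto values is in general dominated. The closest results known to us are the stability theorems for Ekeland points and cone-extremal points of Attouch and Riahi \cite{AR}, and the continuous selections given by Georgiev's parametric variational principle \cite{Georgiev}. We use Steiner-type averages only to choose a section that lowers the dimension by at least one, and then repeat the construction.

Let $\mathcal U$ be the family of nonempty closed convex sets $U\subset\R^m$ that are bounded below and satisfy $U+\R^m_+=U$. For $\eta\in(0,1]$, let $\mathcal P_\eta(U)$ be the set of points that minimize $\ip w\cdot$ over $U$ for some $w\in[\eta,1]^m$. If $U$ is the upper image of \eqref{eq:problem}, the union of these sets over $\eta$ is the set of properly Pareto optimal values.

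\begin{theorem}\label{th:lip}
Let $\eta\in(0,1]$ and $K_m:=12\sqrt m\,(104m^2)^m$. There is a map $\Pi:\mathcal U\times\R^m\to\R^m$ such that, for all $U,U'\in\mathcal U$ and $y,y'\in\R^m$,
\begin{itemize}
\item[(i)] $\Pi(U,y)\in\mathcal P_{\eta/12}(U)$;
\item[(ii)] $\Pi(U,y)=y$ whenever $y\in\mathcal P_\eta(U)$;
\item[(iii)] $\|\Pi(U,y)-\Pi(U',y')\|\le\dfrac{K_m}\eta\big(d_H(U,U')+\|y-y'\|\big)$.
\end{itemize}
\end{theorem}

The proof rests on a statement about convex functions. For $\rho>0$, let $\mathcal F_\rho$ be the class of proper convex lower semicontinuous functions on $\R^m$ whose conjugates are finite on a neighborhood of $B_\rho$. For $\psi,\tilde\psi\in\mathcal F_\rho$, put $D_\rho(\psi,\tilde\psi):=\max_{B_\rho}|\psi^*-\tilde\psi^*|$.

\begin{lemma}\label{le:section}
There is a map $T_\rho:\mathcal F_\rho\to\mathcal F_{\rho/4}$ such that
\begin{itemize}
\item[(i)] $\dim\dom(T_\rho\psi)\le\max\{\dim\dom\psi-1,\,0\}$;
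\item[(ii)] if $\partial(T_\rho\psi)(z)$ meets $B_{\rho/4}$, then $\partial\psi(z)$ meets $B_\rho$;
\item[(iii)] $D_{\rho/4}(T_\rho\psi,T_\rho\tilde\psi)\le26m^2D_\rho(\psi,\tilde\psi)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\alpha:=\rho/(4m)$. Let $\xi$ be uniformly distributed in $B_1$, and let $\omega$ be uniformly distributed on the unit sphere. Since $\psi^*$ is Lipschitz on $B_\rho$, the vector $X(\xi):=\nabla\psi^*(\alpha\xi)$ is defined almost surely and is bounded. Let $c:=\E[X]$ and $M:=\E[X\xi^T]$. By the divergence theorem,
\begin{equation}\label{eq:div}
c=\frac m\alpha\E[\psi^*(\alpha\omega)\omega],\qquad M=\frac1\alpha\Big(m\,\E[\psi^*(\alpha\omega)\omega\omega^T]-\E[\psi^*(\alpha\xi)]I\Big).
\end{equation}
Thus $M$ is symmetric. For a unit vector $u$, let $\xi':=\xi-2\ip\xi uu$. The monotonicity of the gradient gives $4\ip u{Mu}=\E\ip{X(\xi)-X(\xi')}{\xi-\xi'}\ge0$, so $M$ is positive semidefinite. Define
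\[
\mu:=\|M\|,\qquad N:=\mu I-M,\qquad\mathcal E:=c+NB_1,\qquad T_\rho\psi:=\psi+\iota_{\mathcal E}.
\]
Note that $\|N\|\le\mu$.

We first show that $\psi$ is nearly minimal on the ellipsoid $c+MB_1$. Take a minimizer $z^0\in\partial\psi^*(0)$ of $\psi$. Since $\alpha\xi\in\partial\psi(X)$, we have $0\le\psi(X)-\min\psi\le\alpha\ip\xi{X-z^0}$. For $u\in B_1$, the function $1+\ip\xi u$ has mean one and values in $[0,2]$, and $c+Mu=\E[(1+\ip\xi u)X]$. Jensen's inequality therefore gives
\begin{equation}\label{eq:ellipsoid}
\psi(c+Mu)-\min\psi\le2\alpha\operatorname{tr}M\le\tfrac12\rho\mu,\qquad\forall u\in B_1 .
\end{equation}
In particular $c\in\dom\psi$. So $T_\rho\psi$ is proper with a bounded domain, and it belongs to $\mathcal F_{\rho/4}$.

If $\mu=0$, then $\mathcal E=\{c\}$ and (i) holds. Otherwise, let $u$ be a unit vector with $Mu=\mu u$. Then $\mathcal E\subset c+u^\perp$, whereas $c+\mu u\in\dom\psi$ by \eqref{eq:ellipsoid}. This proves (i).

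Next we claim that
\begin{equation}\label{eq:infconv}
(T_\rho\psi)^*(q)=\min_{p\in B_\rho}\{\psi^*(p)+\sigma_{\mathcal E}(q-p)\},\qquad\forall q\in B_{\rho/4}.
\end{equation}
The inequality ``$\le$'' always holds. If $\mu=0$, then $c$ minimizes $\psi$ by \eqref{eq:ellipsoid}, and $p=0$ gives equality. Let $\mu>0$. The identity $(c+Mu)-(c-Nu)=\mu u$ shows that $\dom\psi-\mathcal E\supset B_\mu$. By Lemma~\ref{le:fenchel}, \eqref{eq:infconv} holds with the minimum taken over all of $\R^m$. Let $p$ be a minimizer, and choose $u\in B_1$ with $\ip pu=\|p\|$. By \eqref{eq:ellipsoid},
\begin{align*}
\psi^*(p)+\sigma_{\mathcal E}(q-p)&\ge\ip p{c+Mu}-\min\psi-\tfrac12\rho\mu+\ip{q-p}{c-Nu}\\
&\ge\ip qc-\min\psi+\mu\big(\|p\|-\|q\|-\tfrac12\rho\big).
\end{align*}
On the other hand, the value at $p=0$ is at most $\ip qc-\min\psi+\mu\|q\|$. Hence $\|p\|\le2\|q\|+\rho/2\le\rho$, and the claim follows.

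To prove (ii), let $q\in\partial(T_\rho\psi)(z)\cap B_{\rho/4}$, and let $p$ attain the minimum in \eqref{eq:infconv}. Since $z\in\mathcal E$,
\[
\ip qz-\psi(z)=\psi^*(p)+\sigma_{\mathcal E}(q-p)\ge\psi^*(p)+\ip{q-p}z .
\]
Thus $\ip pz\ge\psi(z)+\psi^*(p)$, which means that $p\in\partial\psi(z)$.

To prove (iii), put $\delta:=D_\rho(\psi,\tilde\psi)$, and mark the objects associated with $\tilde\psi$ by a tilde. From \eqref{eq:div} and $m\,\E[\omega\omega^T]=I$, we get $\|c-\tilde c\|\le m\delta/\alpha$ and $\|M-\tilde M\|\le2\delta/\alpha$. Hence $\|N-\tilde N\|\le4\delta/\alpha$. Since $\sigma_{\mathcal E}(v)=\ip cv+\|Nv\|$, and $\|q-p\|\le5\rho/4$ in \eqref{eq:infconv}, we conclude that
\[
D_{\rho/4}(T_\rho\psi,T_\rho\tilde\psi)\le\delta+\frac{5\rho}4\cdot\frac{(m+4)\delta}\alpha=\big(1+5m(m+4)\big)\delta\le26m^2\delta .\qedhere
\]
\end{proof}

Iterating this lemma gives a version of Ekeland's principle for convex functions in which the selected point is a Lipschitz function of the data.

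\begin{proposition}\label{pr:ekeland}
There is a map $S_\rho:\mathcal F_\rho\to\R^m$ such that $\partial\psi(S_\rho(\psi))$ meets $B_\rho$ and
\[
\|S_\rho(\psi)-S_\rho(\tilde\psi)\|\le\frac{(104m^2)^m}\rho\,D_\rho(\psi,\tilde\psi),\qquad\forall\psi,\tilde\psi\in\mathcal F_\rho .
\]
\end{proposition}
\begin{proof}
Let $\rho_i:=4^{-i}\rho$, $\psi_0:=\psi$ and $\psi_{i+1}:=T_{\rho_i}\psi_i$. By Lemma~\ref{le:section}(i), the domain of $\psi_m$ is a single point, which we call $S_\rho(\psi)$. Zero is a subgradient of $\psi_m$ there, so $m$ applications of Lemma~\ref{le:section}(ii) give the first assertion. The function $\psi_m^*$ is affine with gradient $S_\rho(\psi)$. Hence, by Lemma~\ref{le:section}(iii),
\[
\rho_m\|S_\rho(\psi)-S_\rho(\tilde\psi)\|\le D_{\rho_m}(\psi_m,\tilde\psi_m)\le(26m^2)^mD_\rho(\psi,\tilde\psi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
Let $V:=[\eta/2,2]^m$, $\rho:=\eta/4$ and $\psi_{U,y}:=\iota_U+\sigma_V(\cdot-y)$. Since $\sigma_V\ge\frac\eta2\ip e\cdot$ and $U$ is bounded below, the conjugate of $\psi_{U,y}$ is finite on $B_{\eta/2}$. We may therefore define $\Pi(U,y):=S_\rho(\psi_{U,y})$. For $p\in B_\rho$, the function $\ip pz-\sigma_V(z-y)$ is $3\sqrt m$-Lipschitz in $z$ and in $y$. Consequently,
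\[
D_\rho(\psi_{U,y},\psi_{U',y'})\le3\sqrt m\,\big(d_H(U,U')+\|y-y'\|\big),
\]
and (iii) follows from Proposition~\ref{pr:ekeland}.

Let $z:=\Pi(U,y)$, and take $p\in\partial\psi_{U,y}(z)\cap B_\rho$. As $\sigma_V$ is finite, the sum rule gives $w\in V$ such that $p-w$ is normal to $U$ at $z$. So $z$ minimizes $\ip{w-p}\cdot$ over $U$, and $(w-p)/3\in[\eta/12,1]^m$. This proves (i).

Finally, suppose that $y$ minimizes $\ip{w^0}\cdot$ over $U$, where $w^0\in[\eta,1]^m$. Since $w^0+B_{\eta/2}\subset V$, we have $\psi_{U,y}(z)\ge\ip{w^0}{z-y}+\frac\eta2\|z-y\|\ge\frac\eta2\|z-y\|$. The subgradient inequality gives $0=\psi_{U,y}(y)\ge\psi_{U,y}(z)-\frac\eta4\|z-y\|$. Hence $z=y$, which proves (ii).
\end{proof}

The experiments in \cite{AFP23} display how the Pareto frontier of a robust problem moves with the level of uncertainty. Theorem~\ref{th:lip} has the following consequence for that model.

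\begin{corollary}
Let $\C$ and $\mathcal Z_1,\dots,\mathcal Z_m$ be nonempty compact convex subsets of $\R^n$. For $\delta\ge0$, consider the objectives $h_j(x)+\delta\max_{z\in\mathcal Z_j}\ip xz$ on $\C$. Let $y_0$ be a properly Pareto optimal value at the level $\delta_0$. Then there is a Lipschitz curve $y:[0,\infty)\to\R^m$ with $y(\delta_0)=y_0$ such that $y(\delta)$ is a properly Pareto optimal value at every level $\delta$.
\end{corollary}
\begin{proof}
The upper images satisfy $d_H(U_\delta,U_{\delta'})\le|\delta-\delta'|\sqrt m\max_j\max_{x\in\C}|\sigma_{\mathcal Z_j}(x)|$. Choose $\eta$ with $y_0\in\mathcal P_\eta(U_{\delta_0})$, and set $y(\delta):=\Pi(U_\delta,y_0)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For convex multiobjective composite problems on a compact domain, the scalar rates $1/k$ and $1/k^2$ can be attained by all objectives at once, with a properly Pareto optimal limit. Properly Pareto optimal values also admit selections that are Lipschitz in the problem. These statements concern objective values; no rate is claimed for the iterates themselves. The method needs a bound on $L\Omega^2$, is not monotone, and has conservative constants, and we have not tested it numerically.

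Two quantitative questions remain open. The best constant in the $1/k$ rate lies between the orders $m$ and $m^{5/2}$. We also do not know whether the constant $K_m$ in Theorem~\ref{th:lip} can be made polynomial in $m$.

\end{document}
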